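Claude

*Autonomous unpublished manuscript*

*Numerical Analysis*

# Energy-minimising commuting prolongations on nested tetrahedral meshes

**Abstract.** Gradient-prolongation commutativity determines each row of an edge prolongation up to a cycle of a coarse subgraph, and it has been proposed to select these cycles by energy minimisation. We ask what this rule gives on nested meshes with linear nodal interpolation, where the Nédélec prolongation is one of the candidates. For every tetrahedral mesh under uniform Freudenthal–Bey refinement, we prove that exact level-by-level minimisation of the curl energy destroys mesh-independent convergence. With a bounded number of local smoothing sweeps, the condition number of the V-cycle grows at least like a small power of $1/h$. For the least-norm solution it grows at least like $h^{-1/5}$. We also characterise the meshes on which one minimisation returns the Nédélec basis.

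**Résumé. Prolongements commutants d'énergie minimale sur des maillages tétraédriques emboîtés.** Pour tout maillage tétraédrique raffiné uniformément selon Freudenthal et Bey, avec interpolation nodale linéaire, nous étudions le prolongement d'arête qui commute avec le gradient et minimise exactement, à chaque niveau, l'énergie du rotationnel. Pour un nombre borné de lissages locaux, le conditionnement du V-cycle croît au moins comme une petite puissance de $1/h$.

## Version française abrégée

La relation (1) fixe chaque ligne du prolongement d'arête à un cycle près. Sur des maillages emboîtés, le prolongement de Nédélec la vérifie. Nous lui comparons la solution d'énergie minimale et la solution de norme minimale.

Le théorème 2.3 montre qu'en dimension trois aucune de ces deux solutions ne donne un V-cycle uniformément convergent. La raison en est l'identité (15) : sur un maillage périodique, un écart périodique au prolongement de Nédélec augmente l'énergie des champs à rotationnel constant, et ces augmentations s'accumulent. La section 4 indique quand et comment on retrouve la base de Nédélec.

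## 1. Introduction

An algebraic multilevel method for lowest order edge elements uses two prolongation matrices, $\alpha$ for the nodal functions and $\beta$ for the edge functions. Following Reitzinger and Schöberl [13], one requires
$$G^h\alpha=\beta G^H, \tag{1}$$
where $G^h$ and $G^H$ are the edge-node incidence matrices of the fine and coarse graphs.

Musy, Nicolas and Perrussel [9] attach to each fine edge $i$ a subgraph $\mathcal S^{H,i}$ of the coarse graph, which carries row $i$ of $\beta$. They prove that (1) is solvable for every partition of unity $\alpha$ with prescribed supports exactly when these subgraphs are connected. Each row is then known up to a cycle. They propose to select the cycles by minimising an energy, as is done for nodal elements in [8,15], and they develop this idea in [10]. Tuminaro and Glusa [14] use the curl energy of the coarse edge functions,
$$\sum_e\|\operatorname{curl}\lambda^H_e\|^2. \tag{2}$$

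We examine this rule in the most favourable situation: the meshes are nested, $\alpha$ is linear interpolation, and the coarse graph is that of the coarse mesh. The Nédélec prolongation then satisfies all the constraints, and it gives a uniformly convergent V-cycle [1,6,7]. On triangular meshes, energy minimisation returns it [14, Section 5].

We prove that on uniformly refined tetrahedral meshes the minimisation gives a different prolongation, and that the V-cycle loses its uniform convergence, whatever the initial mesh. The same holds for the least-norm solution of (1).

The analyses known to us in this area are two-level upper bounds, for Reitzinger–Schöberl methods [12] and for nodal energy minimisation [17, Section 11]. Deterioration with the problem size is familiar for piecewise constant $\alpha$ [4,11], where the Galerkin matrices overestimate the energy of smooth fields. The same mechanism acts here, but it is caused only by the choice of the cycles.

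Our bounds concern exact minimisation and their exponents are small. They do not conflict with the experiments of [14], where the minimisation is approximate.

## 2. Notation and statement of the result

Let $K$ be the tetrahedron with vertices
$$x_0=(1,0,\tfrac12),\quad x_1=(0,1,-\tfrac12),\quad x_2=(-1,0,\tfrac12),\quad x_3=(0,-1,-\tfrac12).$$
Its *long* edges $x_0x_2$ and $x_1x_3$ have length $2$, and the others have length $\sqrt3$. Its *axis* is the direction, with unit vector $\nu$, orthogonal to both long edges. Each face contains one long edge, and its third vertex is its *apex*.

The tetrahedron $K$ is a cell of the Delaunay mesh $\mathcal B$ of the body-centred cubic lattice $x_0+\mathcal L$, where $\mathcal L=2\mathbb Z^3+\mathbb Z(1,1,1)$. This mesh is invariant under the translations of $\mathcal L$ and under the group $\mathcal O$ of the 48 cubic symmetries about $x_0$. These maps generate a group which is transitive on cells and contains the symmetries of $K$ and the point reflections in the midpoints of edges. The three possible axes occur equally often. Cells with the same axis differ by a translation or a point reflection of this group.

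Fix $J\ge1$ and put $h_k=2^{k-J}$ and $h=h_0$. Let $\mathcal B_k$ be $\mathcal B$ scaled by $h_k$ about $x_0$. Let $\Omega$ be a bounded Lipschitz polyhedron with a fixed conforming tetrahedral mesh $\mathcal T_J$. We obtain $\mathcal T_{k-1}$ from $\mathcal T_k$ by Freudenthal–Bey refinement [2], so that $\mathcal T_0$ is the finest mesh. Equivalently, each initial tetrahedron, with its subdivisions, is an affine image of $K$ subdivided by the $\mathcal B_k$.

A tetrahedron $T$ thus has eight children $t$ of equal volume: four at its corners and four around an interior *diagonal*. A fine edge is half of a coarse edge, a *midline* of a coarse face, or a diagonal.

Between levels $k$ and $k-1$, let $\alpha$ be linear interpolation with its natural supports. Then $\mathcal S^{H,i}$ is the complete graph on the vertices of the smallest coarse simplex containing $i$. We call $\beta$ *compatible* if it satisfies (1) and each row $i$ is carried by $\mathcal S^{H,i}$. The Nédélec prolongation is compatible. For a fine edge $i=\overline{rr'}$ and a coarse edge $e=\overline{mn}$, it is given by Whitney's formula (see also [3]):
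$$\beta^{\rm N}_{ie}=\alpha_{rm}\alpha_{r'n}-\alpha_{rn}\alpha_{r'm}.$$
The compatible matrices are therefore the matrices $\beta^{\rm N}+\delta$ in which each row $\delta_{i\bullet}$ belongs to the cycle space of $\mathcal S^{H,i}$. This row is zero for a half edge, and it is a multiple of $\partial F$ for a midline of a face $F$.

We consider, with natural boundary conditions, the form
$$\mathcal A(v,w)=(M^0\operatorname{curl}v,\operatorname{curl}w)+(N^0v,w),$$
where $M^0$ and $N^0$ are constant symmetric positive definite matrices. Let $W_ku$ be the Nédélec field on $\mathcal T_k$ with edge circulations $u$. Given compatible matrices $\beta_k$ from level $k$ to level $k-1$, put
$$\mathcal P_k=W_0\beta_1\cdots\beta_k,\qquad V_k=\operatorname{range}\mathcal P_k .$$
The coarse edge functions $\lambda^k_e$ are the images of the unit vectors under $\mathcal P_k$. We study two rules:

- the *energy rule* chooses $\beta_1,\beta_2,\dots$ in turn, so that $\beta_k$ minimises $\sum_e(M^0\operatorname{curl}\lambda^k_e,\operatorname{curl}\lambda^k_e)$ among compatible matrices;
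- the *least-norm rule* chooses the compatible matrix whose rows have least Euclidean norm, as in [14, Section 4.2].

Let $\Pi_X$ be the $\mathcal A$-orthogonal projection onto a subspace $X$ of $V_0$. The smoother $R_j$ of level $j$ is a product of factors $I-U$, where $U=\omega\sum_X\Pi_X\le I$ and $0<\omega\le1$. We assume that, for a fixed $C_0$:

- each $X$ is a subspace of $V_j$ whose fields are supported in one ball of radius $C_0h_j$;
- at most $C_0h_j^{-3}$ subspaces, counted with repetition, occur in $R_j$.

This covers any fixed number of Gauss–Seidel or suitably damped Jacobi sweeps, of hybrid [6] or vertex patch [1] type. The symmetric V-cycle has error operator $R^*R$, and the condition number of the preconditioned system is $\kappa$, where
$$R=(I-\Pi_{V_J})R_{J-1}\cdots R_0,\qquad \kappa=(1-\|R\|_{\mathcal A}^2)^{-1}.$$

Below, $c$ and $C$ are positive constants independent of $J$ and $k$, and $\|\cdot\|$ is the $L^2$ norm.

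For $T\in\mathcal T_k$, let $B_T(u)\in\mathbb R^3$ be the value of $\operatorname{curl}W_ku$ on $T$. Let $f_{T,F}$ be its outward flux through the face $F$, which is the circulation of $u$ around $F$. Writing $x_F$ and $x_T$ for centroids, the divergence theorem gives
$$|T|B_T(u)=\sum_{F\subset T}f_{T,F}\,(x_F-x_T),\qquad B_T(e)=\frac{\tau}{3|T|}. \tag{3}$$
In the second formula, $u$ is the unit vector of an edge $e$ of $T$, and $\tau$ is the opposite edge vector, oriented positively around $e$.

Let $|\delta|_T$ be the Euclidean norm of the rows of $\delta$ indexed by the fine edges of the closed tetrahedron $T$.

**Lemma 2.1.** *For each child $t$ of $T$ there is a $3\times3$ matrix $D_t=D_t(\delta)$, linear in $\delta$, such that $B_t(\delta u)=D_tB_T(u)$, and*
$$c|\delta|_T^2\le\sum_{t\subset T}|D_t|^2\le C|\delta|_T^2. \tag{4}$$
*Put $M_T=M^0$ on level $0$ and, on the other levels,*
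$$M_T=\frac18\sum_{t\subset T}(I+D_t)^\top M_t(I+D_t). \tag{5}$$
*Then, for $T\in\mathcal T_k$, the curl energy of $\mathcal P_ku$ in $T$ is $|T|\,B_T(u)^\top M_TB_T(u)$, and $M_T\ge c2^{-k}I$.*

*Proof.* The rows of $\delta$ are cycles, so $\delta u$ depends in $T$ only on $B_T(u)$. This defines $D_t$.

Let $z$ be a fine Nédélec field on $T$ with zero circulation on all half edges. If $z$ is curl-free, its potential is constant on the edges of $T$. These edges contain all the fine nodes, so $z=0$. Only finitely many shapes occur, so scaling gives (4) and, for every such $z$,
$$\|z\|_T\le Ch_k\|\operatorname{curl}z\|_T. \tag{6}$$

The energy formula follows by induction from $B_t(\beta u)=(I+D_t)B_T(u)$.

Compatible matrices preserve the circulations along coarse edges. Hence the flux of $\operatorname{curl}\mathcal P_ku$ through $F$ is $f_{T,F}$. Since $F$ consists of $4^k$ faces of level $0$, the Cauchy–Schwarz inequality gives $f_{T,F}^2\le C4^kh_0\|\operatorname{curl}\mathcal P_ku\|_T^2$. By (3), $|T||B_T(u)|^2\le C2^k\|\operatorname{curl}\mathcal P_ku\|_T^2$. ∎

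The energy rule thus minimises
$$\Phi(\delta)=\sum_{T\in\mathcal T_k}|T|\operatorname{tr}(M_T\Sigma_T),\qquad \Sigma_T=h_k^4\sum_{e\subset T}B_T(e)B_T(e)^\top. \tag{7}$$
By (3), $cI\le\Sigma_T\le CI$, and $\Sigma_T=2I-\nu\nu^\top$ for a cell of $\mathcal B_k$. By (4), each term of $\Phi$ is a strictly convex quadratic function of the rows that it involves. In particular the minimiser exists and is unique.

**Lemma 2.2.** *Let $m_k$ be the least eigenvalue of the matrices $M_T$, $T\in\mathcal T_k$. Then*
$$\|\operatorname{curl}W_ku\|\le Cm_k^{-1/2}\|\operatorname{curl}\mathcal P_ku\|,\qquad \|\mathcal P_ku-W_ku\|\le C\sum_{j=0}^kh_jm_j^{-1/2}\,\|\operatorname{curl}\mathcal P_ku\|.$$

*Proof.* The first bound follows from Lemma 2.1. For the second, put $u_j=\beta_{j+1}\cdots\beta_ku$, so that $\mathcal P_ju_j=\mathcal P_ku$. Then
$$\mathcal P_ku-W_ku=\sum_{j=1}^k(W_{j-1}u_{j-1}-W_ju_j).$$
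Apply (6) and the first bound to each term. ∎

Our main result is the following.

**Theorem 2.3.** *For the meshes and smoothers described above, there is $c>0$, independent of $J$, such that:*

1. *for every initial mesh, the energy rule gives $\kappa\ge c\,h^{-1/150}$;*
2. *if $M^0=I$ and each $\mathcal T_k$ is a part of $\mathcal B_k$, the energy rule gives $\kappa\ge c\,h^{-1/25}$;*
3. *for every initial mesh, the least-norm rule gives $\kappa\ge c\,h^{-1/5}$.*

*The constant depends only on the initial mesh, $M^0$, $N^0$ and $C_0$.*

For comparison, the choice $\delta=0$ with hybrid Gauss–Seidel smoothing gives a bounded $\kappa$; see [7, Theorem 4.2] for $M^0=N^0=I$. We do not use this fact in the proof.

## 3. The steps of the proof

Since $\kappa\ge1$, we may assume that $J$ is large.

**First step.** We bound $\kappa$ from below with a smooth test field. Fix a nonzero $\chi\in C_c^\infty(\Omega)$. For a unit vector $\xi$, put $g=\chi\xi$ and
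$$\theta_k=\sup_{0\neq w\in V_k}\frac{(g,\operatorname{curl}w)}{\|w\|_{\mathcal A}}.$$
We claim that, uniformly in $\xi$ and $k\le J$,
$$\kappa^{-1}\le C(\theta_k^2+h_k^2). \tag{8}$$

Define $v\in V_0$ by $\mathcal A(v,w)=(g,\operatorname{curl}w)$ for all $w\in V_0$. Then $\|\Pi_{V_k}v\|_{\mathcal A}=\theta_k$. Testing with the Nédélec interpolant of $\operatorname{curl}g$ gives $\|v\|_{\mathcal A}\ge c$, because $\|\nabla\chi\times\xi\|\ge c$.

Let $X$ be a smoothing subspace of level $j$ and let $w\in X$. If the closed ball associated with $X$ lies in $\Omega$, then $\int\operatorname{curl}w=0$ and we may subtract a constant from $g$. Otherwise $g$ vanishes at a point of the ball. In both cases $|(g,\operatorname{curl}w)|\le Ch_j^{5/2}\|\operatorname{curl}w\|$. Summing over the subspaces of the levels $j<k$, we get
$$\sum_X\|\Pi_Xv\|_{\mathcal A}^2\le Ch_k^2 .$$

The corrections on the levels $j\ge k$ belong to $V_k$, so
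$$\|Rv\|_{\mathcal A}\ge\|(I-\Pi_{V_k})R_{k-1}\cdots R_0v\|_{\mathcal A}.$$
We now use a standard comparison of multiplicative and additive corrections (cf. [5]). Write the last product as a sequence $v_l=(I-U_l)v_{l-1}$, $1\le l\le L$, with $v_0=v$ and $0\le U_l\le I$. Put $\Delta=\|v\|_{\mathcal A}^2-\|v_L\|_{\mathcal A}^2$. Then $\sum_l\mathcal A(U_lv_{l-1},v_{l-1})\le\Delta$, and therefore
$$\Delta\le2\mathcal A(v,v-v_L)=2\sum_l\mathcal A(v,U_lv_{l-1})\le2\Big(\sum_l\mathcal A(U_lv,v)\Big)^{1/2}\Delta^{1/2}.$$
Hence $\Delta\le4(\theta_k^2+Ch_k^2)$, which proves (8).

**Second step.** We compute the recursion (5) on $\mathcal B_k$ for a family of matrices $\delta(P,Q)$.

Suppose that the midline $i$ cuts a corner off an oriented face $F$, and orient $i$ as a side of that corner triangle. Put $\delta_{i\bullet}=P\,\partial F$ if the corner is the apex, and $\delta_{i\bullet}=Q\,\partial F$ otherwise. All other rows are zero. The flux through a face is then divided in the following proportions:

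- $p=\frac14+P$ at the apex;
- $q=\frac14+Q$ at each of the other two corners;
- $1-p-2q$ in the middle.

We work on $K$, with indices modulo $4$. Let $f_n$ be the outward flux through the face opposite to $x_n$, and put $s_n=f_n+f_{n+2}$ and $d_n=f_n-f_{n+2}$. Then $s_{n+1}=-s_n$ and $d_{n+2}=-d_n$, and (3) gives $B_K=-\frac12(d_0,d_1,s_0)$.

Let $t_n$ be the inner child which shares a face with the corner child at $x_n$. Let $y_n$ be the flux from $t_n$ to $t_{n+1}$, and let $Y=\sum_ny_n$.

Suppose that $\delta$ is invariant under the symmetries of $K$. The reflection exchanging $x_0$ and $x_2$ changes the signs of $Y$ and $d_0$, and fixes $d_1$ and $s_0$. So the linear form $Y$ is a multiple of $d_0$. The other reflection shows that it is a multiple of $d_1$. Hence $Y=0$.

This applies to $\delta(P,Q)$. Conversely, every invariant $\delta$ has the midline rows of some $\delta(P,Q)$. Once these are fixed, $Y$ determines the diagonal row. The invariant matrices are therefore exactly the $\delta(P,Q)$.

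Say that a cell has *type* $(a,b)$ if its matrix is $a\nu\nu^\top+b(I-\nu\nu^\top)$. If $K$ has this type, its energy is
$$\tfrac16\big[a\,s_0^2+b\,(d_0^2+d_1^2)\big].$$
Here the faces are paired along the long edges, $s_0$ is the sum of the fluxes in one pair, and $d_0,d_1$ are the differences within the pairs. The same formula holds for a child, with $\frac13$ in place of $\frac16$.

The paired outward fluxes of the corner child at $x_n$ are
$$(qs_n-pf_{n+2},\ pf_{n+2})\quad\text{and}\quad(qf_{n+1},\ qf_{n-1}).$$
Those of $t_n$ are
$$(pf_{n+2}-qs_n,\ (1-p-2q)f_{n+2})\quad\text{and}\quad(y_n,\ -y_{n-1}).$$
Let $\sigma_n$ be the sum in the first pair of $t_n$. From $\sigma_n=y_{n-1}-y_n$ and $Y=0$ we get $y_n+y_{n-1}=\frac12(\sigma_{n+1}-\sigma_{n-1})$. This gives the following values.

| child | sum | first difference | second difference |
|---|---|---|---|
| corner at $x_n$ | $qs_n$ | $(q-p)s_n+pd_n$ | $qd_{n+1}$ |
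| $t_n$ | $(\frac12-2q)s_n-(\frac12-q)d_n$ | $(p-\frac12)s_n-(p+q-\frac12)d_n$ | $-(\frac12-q)d_{n+1}$ |

We add the eight energies and use $\sum_ns_nd_n=0$. If the children have type $(a,b)$, the parent has type $(a',b')$, where
$$\begin{aligned}a'&=\tfrac12(a+b)+4aQ-4bP+40aQ^2+8b(2P^2-2PQ+Q^2),\\ b'&=\tfrac14(a+3b)-2aQ+2bP+4aQ^2+4b(2P^2+2PQ+3Q^2).\end{aligned} \tag{9}$$
In particular,
$$\operatorname{tr}M_T=a'+2b'=a+2b+48aQ^2+32b(P^2+Q^2), \tag{10}$$
$$\operatorname{tr}(M_T\Sigma_T)=a'+4b'=\tfrac12(3a+7b)-4aQ+4bP+56aQ^2+b(48P^2+16PQ+56Q^2). \tag{11}$$
Because of its linear terms, (11) is not minimal at $P=Q=0$. Every other choice increases (10).

**Third step.** We prove assertion 2. Suppose that all cells of level $k-1$ have type $(a,b)$ with $b\le a\le2b$. This holds on level $0$ with $a=b=1$.

Each term of (7) has a unique minimiser, which must be invariant under the symmetries of its cell. By the second step and (11), it is $\delta(P,Q)$ with
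$$Q=\frac{6a+b}{168a+164b}\in[0.021,\,0.026],\qquad P=-\frac{1+4Q}{24}\in[-0.046,\,-0.045].$$
These local minimisers agree on common faces, so together they form the global minimiser. From (9),
$$a'-b'=\tfrac14(a-b)+6aQ-6bP+36aQ^2+b(8P^2-24PQ-4Q^2)>0,$$
$$2b'-a'=b-8aQ+8bP-32aQ^2+b(32PQ+16Q^2)\ge b\,(1-0.416-0.368-0.044-0.039)>0.$$
So the induction continues. From (10) and $a\le 2b$,
$$a'+2b'\ge a+2b+0.021a+0.078b\ge1.03\,(a+2b).$$
It follows that $m_k\ge\frac34\,1.03^k$. We now write
$$(g,\operatorname{curl}\mathcal P_ku)=(g,\operatorname{curl}W_ku)+(\operatorname{curl}g,\ \mathcal P_ku-W_ku). \tag{12}$$
Lemma 2.2 gives $\theta_k^2\le C(1.03^{-k}+h_k^2)$. Take $k=\lfloor0.95J\rfloor$ in (8). Since $1.03^{0.95}>2^{1/25}$ and $h_k^2\le2^{-J/10}$, assertion 2 follows.

**Fourth step.** We turn to a general initial mesh. An affine change of variables preserves circulations and replaces $M^0$ and $N^0$ by other constant positive definite matrices. We may therefore assume that $K\in\mathcal T_J$ and that $\mathcal T_k$ agrees with $\mathcal B_k$ in $K$. The ball $|x|\le\frac14$ lies in the interior of $K$. We take $\chi$ supported in $|x|\le\frac18$.

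Call a family of vectors or matrices indexed by the cells of $\mathcal B_k$ *periodic* if its value depends only on the axis of the cell. We denote the mean over cells by $\langle\cdot\rangle$. For a periodic family of vectors $H_T$ and any edge $e$,
$$\sum_{T\supset e}H_T\cdot B_T(e)=0. \tag{13}$$
Indeed, the point reflection in the midpoint of $e$ pairs the cells around $e$. Paired cells have the same axis, and opposite vectors $\tau$ in (3).

*Claim.* Let $(M^\circ_T)$ be periodic and positive definite. Suppose that $h_k$ is small enough, and that $M^\circ_T\le2M_T$ for all $T\in\mathcal T_k$ meeting the support of $\chi$. Then
$$\kappa^{-1}\le C\Big(\frac1{\operatorname{tr}\langle M^\circ_T\rangle}+2^kh_k^2\Big). \tag{14}$$

Let $\ell$ be the largest eigenvalue of $\langle M_T^\circ\rangle$, and take for $\xi$ a corresponding unit eigenvector. Then $M_T^\circ\le3\ell I$. The family $H_T=M_T^\circ\xi-\ell\xi$ is periodic and has mean zero.

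Consider the torus $\mathbb R^3/4h_k\mathcal L$, whose number of cells is fixed. On it, every piecewise constant field $B$ with continuous normal components is a constant plus the curl of a Nédélec field, since the constants span the second cohomology of the torus. By (13) and (3),
$$0=\sum_T|T|H_T\cdot B_T=\sum_T\sum_{F\subset T}H_T\cdot(x_F-x_T)\,f_{T,F}.$$
This linear form in the face fluxes vanishes whenever all the divergences $\sum_Ff_{T,F}$ vanish, so it is a combination of them. Hence there are numbers $\psi_T$ such that
$$\psi_F=\psi_T+H_T\cdot(x_F-x_T)$$
has the same value from both sides of $F$. They can be chosen linearly in $H$, so scaling gives $|\psi_F|\le Ch_k\ell$. We lift them to $\mathbb R^3$.

Now let $u$ be any edge vector of $\mathcal T_k$, and let $\chi_T$ be the mean of $\chi$ on $T$. Writing $T$ and $T'$ for the two cells adjacent to $F$, we have
$$\Big|\sum_T\chi_T|T|H_T\cdot B_T(u)\Big|=\Big|\sum_F\psi_F(\chi_T-\chi_{T'})f_{T,F}\Big|\le Ch_k\ell\,\|\operatorname{curl}W_ku\|.$$
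The Cauchy–Schwarz inequality and $M_T^\circ\le2M_T$ give
$$\Big|\sum_T\chi_T|T|\,M_T^\circ\xi\cdot B_T(u)\Big|\le C\ell^{1/2}\|\operatorname{curl}\mathcal P_ku\|.$$
The difference of the two sums is $\ell\,(g,\operatorname{curl}W_ku)$. By (12), Lemma 2.2 and $m_j\ge c2^{-j}$, we obtain
$$\theta_k\le C(\ell^{-1/2}+2^{k/2}h_k).$$
Together with (8), this proves the claim.

**Fifth step.** We show that periodic energies grow geometrically.

Averaging a periodic family $(M_t)$ over $\mathcal O$ gives a family invariant under all the symmetries of the mesh. The average therefore has a single type $(a,b)$, with $a+2b=\operatorname{tr}\langle M_t\rangle$. For $\delta=\delta(P,Q)$, the recursion (5) is linear in $(M_t)$ and commutes with this averaging. Hence (9)–(11) hold for the averages.

Consider first the least-norm rule. The Nédélec row of a diagonal is a gradient on the coarse graph, so it is already orthogonal to the cycles. The Nédélec row of a midline is $(-\frac14,\frac14,-\frac14)$ in coordinates where $\partial F=(1,1,1)$. The rule therefore gives $\delta(\frac1{12},\frac1{12})$ in $K$, and the matrices $M_T$ are periodic there. By (9),
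$$a'=\frac{10a+2b}9,\qquad b'=\frac{a+10b}9 .$$
So $a+\sqrt2\,b$ is multiplied at each level by $(10+\sqrt2)/9>2^{1/3}$. By (14), $\kappa^{-1}\le C(2^{-k/3}+2^{3k-2J})$. The choice $k=\lfloor3J/5\rfloor$ proves assertion 3.

Now apply the energy rule on the torus $\mathbb R^3/4\mathcal L$, with the meshes $\mathcal B_k$ and the same $M^0$. Lemma 2.1 is local and still applies. Denote the results by $\delta^\circ$, $D_t^\circ$ and $M_T^\circ$. By uniqueness and induction, they are invariant under the translations and point reflections of $\mathcal B_k$. In particular $(M^\circ_T)$ is periodic.

We have $\langle M_t^\circ D_t^\circ\rangle=0$. To see this, let $u$ interpolate a field with constant curl $\xi$. Then $\delta^\circ u$ is translation invariant and $B_t(\delta^\circ u)=D^\circ_t\xi$. It remains to apply (13) on level $k-1$ with $H_t=M_t^\circ\xi'$, for arbitrary $\xi$ and $\xi'$.

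Taking means in (5), we find
$$\langle M_T^\circ\rangle=\langle M_t^\circ\rangle+\langle D_t^{\circ\top}M_t^\circ D_t^\circ\rangle. \tag{15}$$

Let $\mu_k=\operatorname{tr}\langle M_T^\circ\rangle$ on level $k$, and divide $\Phi$ by the volume of the torus. Since $\Phi$ is quadratic and $\delta^\circ$ is its minimiser, (15) and $\Sigma_T\le2I$ give
$$\Phi(0)-\Phi(\delta^\circ)=\big\langle\operatorname{tr}(D_t^{\circ\top}M_t^\circ D_t^\circ\Sigma_T)\big\rangle\le2(\mu_k-\mu_{k-1}).$$
Comparing $\delta^\circ$ with $\delta(-\frac1{24},\frac1{80})$ and using (11), we also have
$$\Phi(0)-\Phi(\delta^\circ)\ge0.041a+0.082b\ge0.04\,\mu_{k-1}.$$
Finally, $I\le\Sigma_T\le2I$ gives $\mu_k\le\Phi(\delta^\circ)\le\Phi(0)\le2\mu_{k-1}$. Therefore
$$1.02\,\mu_{k-1}\le\mu_k\le2\mu_{k-1}. \tag{16}$$

**Sixth step.** The energy rule couples all the faces of the mesh. To prove assertion 1, we show that near the centre of $K$ it stays close to the rule on the torus, up to level $k_*=\lfloor J/4\rfloor$. The argument is a discrete form of Widman's hole-filling technique [16].

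We start with a crude bound. The inequality $\Phi(\delta)\le\Phi(0)$ shows that $\sum_T|T|\operatorname{tr}M_T$ grows by at most a constant factor per level. Since $M_t\ge c2^{-k}I$, formulas (5) and (4) give, on every level,
$$\sum_T|\delta|_T^2\le2^{CJ}. \tag{17}$$
The same bound holds for $\delta^\circ$.

For $k\le k_*$, put $\rho_k=\frac14-\frac k{2J}\ge\frac18$. Let $\eta_k$ be the maximum of $|M_T-M_T^\circ|$ over the cells of level $k$ meeting the ball $|x|\le\rho_k$. Then $\eta_0=0$.

Fix $1\le k\le k_*$ and assume that $\eta_{k-1}\le1$. Let $\mathcal U_n$ be the set of cells of level $k$ meeting the ball $|x|\le\rho_k+2nh_k$. Cells have diameter $2h_k$, so any cell touching a member of $\mathcal U_n$ belongs to $\mathcal U_{n+1}$.

Put $n_*=\lfloor1/(4Jh_k)\rfloor-1$. The members of $\mathcal U_{n_*}$ lie in the ball of radius $\rho_{k-1}$. By Lemma 2.1 and (16), their children satisfy
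$$c2^{-k}I\le M_t\le C2^kI .$$

Put $z=\delta-\delta^\circ$ and $Z_n=\sum_{T\in\mathcal U_n}|z|_T^2$. For $n<n_*$, let $\zeta$ have the rows of $z$ on the fine edges of the members of $\mathcal U_n$, and zero rows elsewhere. It is an admissible variation for both minimisation problems. Subtracting their Euler equations gives
$$\sum_{T\in\mathcal U_{n+1}}\sum_{t\subset T}\operatorname{tr}\big(D_t(\zeta)^\top M_tD_t(z)\Sigma_T\big)=\sum_{T\in\mathcal U_{n+1}}\sum_{t\subset T}\operatorname{tr}\big(D_t(\zeta)^\top(M_t^\circ-M_t)(I+D_t^\circ)\Sigma_T\big).$$
We have $\zeta=z$ on $\mathcal U_n$, and $|\zeta|_T\le|z|_T$ on $\mathcal U_{n+1}$. By (4) and (17),
$$c2^{-k}Z_n-C2^k(Z_{n+1}-Z_n)\le2^{CJ}\eta_{k-1}Z_{n+1}^{1/2}.$$
Young's inequality gives $Z_n\le C4^k(Z_{n+1}-Z_n)+2^{CJ}\eta_{k-1}^2$, and hence
$$Z_n\le(1-c4^{-k})Z_{n+1}+2^{CJ}\eta_{k-1}^2 .$$

We iterate this inequality $n_*$ times and use (17). Since $4^{-k}n_*\ge c2^{J/4}/J$, we get
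$$Z_0^{1/2}\le2^{CJ}(\eta_{k-1}+\varepsilon),\qquad \varepsilon=\exp(-c2^{J/4}/J).$$
By (5) and (17), it follows that $\eta_k\le2^{CJ}(\eta_{k-1}+\varepsilon)$.

By induction, $\eta_k\le k2^{CJk}\varepsilon$. For large $J$ this is at most $2^{-J}$ for all $k\le k_*$, which also justifies the assumption $\eta_{k-1}\le1$.

On level $k_*$ we have $M_T\ge c2^{-J/4}I$. Hence $M_T^\circ\le2M_T$ on the cells meeting the support of $\chi$. By (14) and (16),
$$\kappa^{-1}\le C\big(1.02^{-J/4}+2^{-5J/4}\big).$$
Since $1.02^{1/4}>2^{1/150}$, assertion 1 follows. ∎

## 4. Recovery of the Nédélec edge functions

One may try to correct (2) by giving each coarse edge a weight $w_e>0$. For a coarse face $F$, let $x_F^w$ be the barycentre of its vertices, each vertex carrying the weight of the opposite side. For equal weights this is the centroid.

**Proposition 4.1.** *Consider one uniform refinement of a tetrahedral mesh. The Nédélec prolongation minimises $\sum_ew_e\|\operatorname{curl}\lambda^H_e\|^2$ among compatible matrices if and only if both of the following hold:*

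- *for every interior coarse face $F$, the segment joining the two vertices opposite to $F$ passes through $x_F^w$;*
- *for every boundary coarse face $F$, the segment joining the opposite vertex to $x_F^w$ is orthogonal to $F$.*

*If the coarse mesh is itself a uniform refinement, this fails for every choice of positive weights.*

*Proof.* The functional is convex, so we examine its derivative at $\beta^{\rm N}$. Adding a cycle $\Gamma$ to row $i$ gives the derivative $2(X_\Gamma,\operatorname{curl}\lambda_i^h)$. Here $\lambda_i^h$ is the fine basis function, and $X_\Gamma=\sum_ew_e\Gamma_e\operatorname{curl}\lambda_e^H$ is constant on each coarse tetrahedron $T$.

By (3), $3\int_T\operatorname{curl}\lambda_i^h$ is the sum of the edges opposite to $i$ in the children of $T$ containing $i$. For a diagonal, these edges form a closed polygon and the sum is zero. For a midline of $F$, the sum is the median of $F$ issued from the corner cut off by $i$, with opposite signs on the two sides of $F$.

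The medians span the plane of $F$. So the derivative vanishes exactly when, for each $F$, the tangential part of $X_{\partial F}$ is continuous across $F$, or is zero if $F$ lies on the boundary.

By (3) again, in a tetrahedron with face $F$ and opposite vertex $x$, the vector $X_{\partial F}$ is a nonzero multiple of $x_F^w-x$. Its normal component is continuous across $F$. This gives the two conditions.

Finally, suppose that the coarse mesh is a uniform refinement, and let $F$ separate a corner child from an inner child. The two opposite vertices are a vertex of the parent and the midpoint of an edge not containing that vertex. The segment joining them meets $F$ on its boundary, whereas $x_F^w$ is interior to $F$. ∎

Two other changes of the functional do return the Nédélec functions on every level.

In the setting of assertion 2 of Theorem 2.3, it suffices to omit the long edges from (2). Then $\Sigma_T=I$, and the argument of the third step reduces the problem to minimising (10). The solution is $P=Q=0$.

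On any of our hierarchies, one can use rotations in place of basis functions. Let $r_1,r_2,r_3$ be the coarse circulations of the fields $\frac12\xi_l\times x$, where $(\xi_l)$ is an orthonormal basis. Then, with the Frobenius norm,
$$\sum_{l=1}^3\|\operatorname{curl}W_{k-1}\beta r_l-\xi_l\|^2=\sum_t|t|\,|D_t|^2 .$$
By (4), the only compatible minimiser is $\beta^{\rm N}$. This functional requires the coordinates of the nodes. We have not analysed it for algebraically generated coarse graphs.
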